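# Generalized Maximum Flows over Time to High Precision: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized flow over time, every arc delays the flow it carries and multiplies it by a gain factor. Groß and Skutella showed how to come within a factor $1-\varepsilon$ of the maximum value, without extending the time horizon, in time polynomial in the input size and $\log(1/\varepsilon)$. Their algorithm requires all arcs to lose flow at the same fixed rate per time unit.

We remove this link between gains and transit times. The same guarantee holds whenever the gain factors are integer powers of one fixed rational number, with exponents of either sign. For lossy networks, one static minimum cost flow computation and one flow decomposition suffice. We also prove a converse: with gain factors in $\{1,\alpha,\beta\}$, for any multiplicatively independent rationals $\alpha$ and $\beta$, reaching this precision is #P-hard. Assuming $P\ne NP$, this classifies all finite sets of rational gain factors that contain 1.

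## 1 Introduction

Goods that move through a network take time to arrive, and their amount may change on the way. Some changes, such as evaporation, are determined by the travel time. Others, such as a fee or a loss at every transfer, have nothing to do with it. Optimal flows can be computed to very high precision when all losses are of the first kind and occur at one rate. This paper determines for which gain factors such precision remains possible when the transit times are arbitrary.

*Model and Problem.* We use the discrete model of [11]. A network $(G,u,\tau,\gamma,s,t,T)$ has $n$ nodes and $m$ arcs. Arc $e$ has a positive integer capacity $u_e\le U$, a transit time $\tau_e\in\mathbb N_0$ and a gain factor $\gamma_e>0$. No arc enters the source $s$, no arc leaves the sink $t$, and all other nodes are called *inner*. The time steps are $0,\dots,T-1$.

A *pseudoflow* $f$ assigns values $f_{e,\theta}\in[0,u_e]$, with $f_{e,\theta}=0$ unless $0\le\theta<T-\tau_e$. Its *excess* is
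$$\operatorname{ex}_f(v,\theta):=\sum_{e\in\delta^-(v)}\gamma_ef_{e,\theta-\tau_e}-\sum_{e\in\delta^+(v)}f_{e,\theta},$$
and its value is $|f|:=\sum_\theta \operatorname{ex}_f(t,\theta)$. It is a *generalized flow over time*, or just a *flow*, if at every inner node the sums $\sum_{\theta'\le\theta}\operatorname{ex}_f(v,\theta')$ are nonnegative and vanish for $\theta=T-1$. A flow uses no *holdover* if all excesses at inner nodes are zero. We write $OPT$ for the maximum value of a flow.

The network is *lossy* if all $\gamma_e\le1$. Its gains are *commensurable* with *base* $\rho>1$ if $\gamma_e=\rho^{k_e}$ for integers $k_e$.

Unless stated otherwise, numbers are encoded in binary and gains are given as fractions. A flow is output as a list of *jumps*, each of which changes the rate on one arc by a given amount from a given step onward. A *high-precision scheme* computes, for $\varepsilon\in(0,1)$, a flow with horizon $T$ and value at least $(1-\varepsilon)OPT$ in time polynomial in the input size and $\log(1/\varepsilon)$.

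*Previous Work.* For unit gains, Ford and Fulkerson [7] reduce the problem to one static minimum cost flow. Without the temporal dimension, it has a strongly polynomial algorithm due to Végh [20]. Tardos and Wayne [18] use commensurable gains as a rounding device for that static problem.

The combined problem is due to Groß and Skutella [11]. Their main result concerns *proportional losses*, that is, $\gamma_e=\rho^{-\tau_e}$. In this case about $\log_\rho(mUT^2/\varepsilon)$ maximum flow computations give additive or relative error $\varepsilon$ [11, Theorems 7 and 8]. For other lossy networks, they and Groß [10] apply the time condensation of Fleischer and Skutella [6]. This technique extends the horizon and builds networks of size polynomial in $1/\varepsilon$. Groß and Skutella also prove inapproximability for gains that are given by their exponents.

Recently, Chen et al. [2] proved NP-hardness for gains given as fractions, even on lossy series-parallel networks. The gains in their reduction depend on the instance. They also study optimal solutions without holdover and obtain holdover-free schemes by time condensation.

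*Our Contribution.* In Section 3 we fix any two multiplicatively independent positive rationals $\alpha,\beta$, for instance $1/2$ and $1/3$. We show that computing $OPT$ up to additive error 1 is #P-hard for acyclic networks with gains in $\{1,\alpha,\beta\}$, even if only six gains differ from 1.

Section 4 contains our main result, a high-precision scheme for all networks whose gains are commensurable with a fixed rational base. The exponents may have either sign and need not be related to the transit times. The algorithm copies the network once for each power of $\rho$ in a short range, instead of once for each time step.

For lossy networks, $\lceil\log_\rho(mUT/\varepsilon)\rceil$ copies suffice for additive error $\varepsilon$, and the resulting flow uses no holdover. The approximation guarantees of [11, Theorems 7 and 8] follow as the special case $k_e=-\tau_e$, for which we claim no speed-up.

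Together, the two sections give a dichotomy. If $P\neq NP$, a finite set of rational gain factors containing 1 admits a high-precision scheme exactly when it is commensurable. Section 5 lists open questions.

## 2 Preliminaries

We write $z^+:=\max\{z,0\}$. A *preflow* is a pseudoflow with nonnegative excess at all inner nodes in all steps.

**Definition 1.** *Prices are numbers $\pi_v(\theta)\ge0$ such that $\pi_t\equiv1$ and $\pi_s$ is constant. For $e=(v,w)$ and a set $E'$ of arcs, let*
$$c^\pi_{e,\theta}:=\gamma_e\pi_w(\theta+\tau_e)-\pi_v(\theta),\qquad D_{E'}(\pi):=\sum_{e\in E'}\ \sum_{0\le\theta<T-\tau_e}u_e\,(c^\pi_{e,\theta})^+ .$$
*We write $D(\pi)$ if $E'$ contains all arcs.*

**Lemma 1.**

(a) *Every pseudoflow $f$ supported on $E'$ satisfies $\sum_{v,\theta}\pi_v(\theta)\operatorname{ex}_f(v,\theta)=\sum_{e,\theta}f_{e,\theta}c^\pi_{e,\theta}\le D_{E'}(\pi)$.*

(b) *If the prices are nonincreasing in time, then $\sum_\theta\pi_v(\theta)\operatorname{ex}_f(v,\theta)\ge0$ for every flow $f$ and inner node $v$. Consequently $OPT\le D(\pi)+\pi_s\,mUT$.*

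(c) *$OPT\ge\min\{D(\pi):\pi_s=0\}$.*

*Proof.* Part (a) is a rearrangement of the sum. The first claim in (b) is summation by parts. The second follows from (a), because at most $mUT$ units leave $s$.

By linear programming duality, the minimum in (c) is the maximum value of a preflow. Choose a maximum preflow that minimizes $\sum f_{e,\theta}$. A positive excess at an inner node would allow us to decrease the flow on an incoming arc, so this preflow is a flow. □

The next statement is the decomposition theorem of Gondran and Minoux [9], applied to the time-expanded network (see [11, Theorems 1 and 2]), after discarding the components that deliver nothing.

**Theorem 1.** *Some maximum flow is a sum of flows along routes to $t$, each of which starts at $s$ or at a cycle with transit time zero and gain greater than 1.*

Now let $H$ be a network with unit gains and maximum static flow value $F$. Let $c(i)$ be the minimum cost of a static flow of value $i$, with transit times as costs. The *lengths* of $H$ are the numbers $\ell_i:=c(i)-c(i-1)$ for $i=1,\dots,F$. They form a nondecreasing list. Parallel composition merges two such lists, and series composition of networks with equal $F$ adds them term by term. The following is the classical description of earliest arrival flows [7, 8, 15, 21].

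**Theorem 2.** *Let $\varphi(\theta):=|\{i:\ell_i\le\theta\}|$. Some flow in $H$ without holdover delivers $\varphi(\theta)$ units in every step $\theta<T$. No flow delivers more than $\varphi(0)+\dots+\varphi(\theta)$ units in steps $0,\dots,\theta$.*

Two positive numbers $\alpha,\beta$ are *multiplicatively independent* if $\alpha^i\beta^j\ne1$ for all integer pairs $(i,j)\neq(0,0)$. We need a special case of Baker's bound on linear forms in logarithms [1, Theorem 3.1].

**Theorem 3.** *For multiplicatively independent positive rationals $\lambda_1,\lambda_2$ there is a constant $C_0$ such that $|B\ln\lambda_1-A\ln\lambda_2|\ge\max\{2,|A|,|B|\}^{-C_0}$ for all integer pairs $(A,B)\ne(0,0)$.*

## 3 Hardness for Incommensurable Gains

In this section we show that two independent gain factors rule out high precision. Hardness refers to polynomial-time Turing reductions.

**Theorem 4.** *Fix multiplicatively independent positive rationals $\alpha,\beta$. Computing $OPT$ up to additive error 1 is #P-hard for acyclic networks with gains in $\{1,\alpha,\beta\}$, even if only six arcs have a gain different from 1.*

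### 3.1 Proof of Theorem 4

We reduce from counting the solutions of SUBSET SUM, which is #P-complete [17]. We are given positive integers $z_1,\dots,z_r$ and a target $q^*$ with $1\le q^*\le\sum_j z_j$. We seek the number $N$ of index sets $J$ with $z(J):=\sum_{j\in J}z_j=q^*$.

We first encode $N$ in the lengths of networks with unit gains. We then attach a gadget in which a unit arriving at time $\theta$ is worth about a constant times $e^{-\theta/M}$, for an exponentially large $M$.

*Encoding the count.* The recursion in the next lemma is that of Disser and Skutella [3], with different costs, and goes back to Zadeh [22]. Disser and Skutella use it to show that average arrival times of earliest arrival flows are NP-hard to compute.

**Lemma 2.** *Let $b_1,\dots,b_r$ be positive integers with $b_i\ge\sum_{j<i}b_j$. One can construct in polynomial time an acyclic unit-gain network whose lengths are the $2^r$ subset sums of the $b_i$.*

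*Proof.* Start with one arc of capacity 1 and transit time 0. Suppose that a network with terminals $s',t'$, cost function $c$ and $F$ lengths has been built for numbers with sum $\Sigma$. Then $\ell_{F+1-i}=\Sigma-\ell_i$ and $\ell_i\le\Sigma$. For the next number $b\ge\Sigma$, add new terminals $s,t$ and arcs $(s,s')$, $(t',t)$, $(s,t')$, $(s',t)$. They have capacity $F$ and transit times $0,0,\Sigma,b$, respectively.

Consider a static flow that sends $z$ units through the old network. If its value is $i\le F$, it costs at least $c(z)+\Sigma(i-z)\ge c(i)$, and $z=i$ attains this bound. If its value is $F+i$ with $0\le i\le F$, each of the last two arcs carries at least $i$ units. Hence $z\le F-i$, and the cost is at least
$$c(z)+(\Sigma+b)i+\Sigma(F-i-z)\ \ge\ c(F-i)+(\Sigma+b)i,$$
which is attained for $z=F-i$. The additional lengths are therefore $\Sigma+b-\ell_{F+1-i}=b+\ell_i$. □

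Let $\Delta:=2+\sum_j z_j$. For $q\in\{q^*-1,q^*,q^*+1\}$ we build a network $H_q$ from three networks of Lemma 2:

- the first has $b_j=\Delta2^{j-1}+z_j$ for $j\le r$;
- the second has $b_j=\Delta2^{j-1}$ for $j\le r$ and is followed by an arc of capacity $2^r$ and transit time $q$;
- the third has $b_j=2^{j-1}$ for $j\le r+1$.

We compose the first two in parallel and the result in series with the third. Each set $J$, with $i:=\sum_{j\in J}2^{j-1}$, then contributes the two lengths
$$(\Delta+2)i+\min\{z(J),q\}\qquad\text{and}\qquad(\Delta+2)i+\max\{z(J),q\}+1 .$$
Their sum is linear in $q$. With $d:=(\Delta+2)i$, the sum of their squares is
$$(d+z(J))^2+(d+q)^2+2d+2\max\{z(J),q\}+1.$$
Write $\partial^2Y_q:=Y_{q^*+1}-2Y_{q^*}+Y_{q^*-1}$ for any quantity $Y_q$. Summing over the lengths $\ell$ of $H_q$ gives
$$\partial^2\sum_\ell\ell=0,\qquad \partial^2\sum_\ell\ell^2=2\,(2^r+N).\tag{1}$$

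*Parameters.* From now on, constants depend only on $\alpha$ and $\beta$. Let $\Lambda$ be the maximum of $(\Delta+2)2^{r+1}$ and a sufficiently large integer constant. It bounds both the number and the size of the lengths of $H_q$.

Let $\gamma_0<\gamma_1<\gamma_2$ be the numbers $1,\alpha,\beta$ in increasing order. Put $g:=\alpha\beta$ and $\lambda_i:=\gamma_i/\gamma_0$. Then $1=\lambda_0<\lambda_1<\lambda_2$. The numbers $\lambda_1,\lambda_2$ generate the same multiplicative group as $\alpha,\beta$, so they are independent as well.

We can compute in polynomial time coprime integers $0<A<B$ with
$$\Lambda^{12}\le B\le\Lambda^{O(1)},\qquad |B\ln\lambda_1-A\ln\lambda_2|=O(1/B).$$
Indeed, for an integer $Z$, approximate $\zeta:=\ln\lambda_1/\ln\lambda_2\in(0,1)$ within $Z^{-2}$. The continued fraction algorithm [16, Chapter 6] then gives coprime $A,B$ with $1\le B\le Z$ and $|B\zeta-A|\le2/Z$. Theorem 3 forces $B=\Omega(Z^{1/C_0})$, so a large fixed power of $\Lambda$ serves as $Z$.

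Set
$$M:=\frac{B}{\ln\lambda_2},\qquad \omega(\theta):=e^{-\theta/M},\qquad \eta:=\ln\lambda_1-\frac AM=O(B^{-2}),\qquad(\tau_0,\tau_1,\tau_2):=(0,A,B).$$
Choose $T\ge2B$ with $\omega(T)\le B^{-2}$ and $T=O(B\log B)$.

*The network.* Multiply the transit times of $H_q$ by $S:=\lceil B/\Lambda^5\rceil$. Call its source $s$ and its sink $v$, and add nodes $w$ and $t$. For each $i\in\{0,1,2\}$ add the following three arcs, where the integer $W$ will be fixed below.

| arc | capacity | transit time | gain |
|---|---|---|---|
| $(s,v)$ | $W$ | $0$ | $1$ |
| $(v,w)$ | $2W$ | $\tau_i$ | $\gamma_i$ |
| $(w,t)$ | $\gamma_iW$ | $0$ | $g/\gamma_i$ |

One arc into $t$ has gain $\alpha\beta$ and capacity $W$. Replacing it by two arcs in series, with transit time zero, gains $\alpha,\beta$ and capacities $W,\alpha W$, does not change $OPT$. It leaves six gains different from 1. We analyze the network before this replacement.

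Let $E'$ consist of the nine new arcs. For prices with $\pi_s=0$, write $\pi_v=gx$ and $\pi_w=gy/\gamma_0$. Then
$$\frac{D_{E'}(\pi)}{gW}=\sum_{i}\Big[\sum_{\theta<T}x(\theta)+\sum_{\theta<T-\tau_i}2\big(\lambda_iy(\theta+\tau_i)-x(\theta)\big)^++\sum_{\theta<T}\big(1-\lambda_iy(\theta)\big)^+\Big].$$
The identity $X+2(Y-X)^++(1-Y)^+=1+|Y-X|+(Y-1)^+$ turns this into
$$D_{E'}(\pi)=gW\big(L+\sigma(x,y)\big),\tag{2}$$
where $L:=\sum_i(T-\tau_i)$ and
$$\begin{aligned}\sigma(x,y):=\sum_i\Big[&\sum_{\theta<T-\tau_i}|\lambda_iy(\theta+\tau_i)-x(\theta)|+\sum_{\theta<T-\tau_i}\big(\lambda_iy(\theta+\tau_i)-1\big)^+\\&+\sum_{\theta<\tau_i}\big(1-\lambda_iy(\theta)\big)^++\sum_{T-\tau_i\le\theta<T}x(\theta)\Big].\end{aligned}$$
Part (b) of the next lemma is a quantitative form of the two-period argument of Fine and Wilf [5].

**Lemma 3.** (a) *$\sigma(\omega,\omega)=O(1/B)$.*

(b) *There is a constant $C$ such that $x(\theta)\ge\omega(\theta)-C\,(1/B+\sigma(x,y))$ for all $x,y\ge0$ and all $\theta<T$.*

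*Proof.* (a) The number $\lambda_i\omega(\theta+\tau_i)$ equals $\omega(\theta)$ for $i=0,2$ and $e^\eta\omega(\theta)$ for $i=1$. Each of the first two sums is thus at most $|e^\eta-1|\sum_\theta\omega(\theta)=O(1/B)$. The third vanishes because $|\eta|\le1/M$. The fourth is at most $B\,\omega(T-B)=O(1/B)$.

(b) Write $\sigma:=\sigma(x,y)$ and $\delta_i(\theta):=|\lambda_iy(\theta+\tau_i)-y(\theta)|$. The triangle inequality gives $\sum_{\theta<T-\tau_i}\delta_i(\theta)\le\sigma$ for $i=1,2$.

For $0\le\theta<A+B$ put $h(\theta):=y(\theta)/\omega(\theta)$. In this range $1/\omega\le\lambda_2^2$, so
$$\begin{aligned}h(\theta+A)&\ge e^{-|\eta|}h(\theta)-O(\delta_1(\theta))&&\text{if }\theta<B,\\ h(\theta-B)&\ge h(\theta)-O(\delta_2(\theta-B))&&\text{if }\theta\ge B.\end{aligned}$$
These two moves form the map $\theta\mapsto\theta+A \bmod (A+B)$. It is a single cycle because $A$ and $B$ are coprime.

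The third sum in $\sigma$ gives $\lambda_1y(A-1)\ge1-\sigma$, and hence $h(A-1)\ge1-O(1/B+\sigma)$. Follow the cycle from $A-1$. Each term $\delta_i(\theta)$ is used at most once, and $e^{-2B|\eta|}=1-O(1/B)$. Thus $h\ge1-O(1/B+\sigma)$ on the whole cycle. In particular, $\omega(\theta)-y(\theta)\le O(1/B+\sigma)$ for $\theta<B$.

Finally,
$$\omega(\theta+B)-y(\theta+B)\le\big(\omega(\theta)-y(\theta)+\delta_2(\theta)\big)/\lambda_2 .$$
This extends the bound to all $\theta<T$ at the cost of another $\sigma$. The terms with $i=0$ give $x(\theta)\ge y(\theta)-\sigma$, and (b) follows. □

*Reading off the count.* Let $W$ be a multiple of the denominators of $\alpha$ and $\beta$ with $W\ge C\Lambda T$ and $W=O(\Lambda T)$. All capacities are now integers, and the three instances have polynomial size. Let $OPT_q$ be their optimal values, and let $\varphi_q$ be the function of Theorem 2 for the scaled network $H_q$. We claim that
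$$OPT_q=gWL+g\sum_{\theta<T}\omega(\theta)\varphi_q(\theta)\pm O(\Lambda\log B).\tag{3}$$

For the upper bound, take any flow $f$, and let $\psi(\theta)$ be the amount that reaches $v$ through $H_q$ in step $\theta$. Use the prices $x=y=\omega$. Lemma 1(a) for the restriction of $f$ to $E'$, together with Lemma 1(b) at $v$ and $w$, gives
$$|f|-g\sum_\theta\omega(\theta)\psi(\theta)\le D_{E'}(\pi)=gWL+O(W/B).$$
Theorem 2 and summation by parts give $\sum\omega\psi\le\sum\omega\varphi_q$. Moreover, $W/B=O(\Lambda\log B)$.

For the lower bound, take any prices with $\pi_s=0$. Lemma 1(a), applied to the flow of Theorem 2, shows that the arcs of $H_q$ contribute at least $g\sum x\varphi_q$ to $D(\pi)$. By (2) and Lemma 3(b),
$$D(\pi)/g\ \ge\ WL+W\sigma+\sum_\theta\omega(\theta)\varphi_q(\theta)-C\Lambda T\,(1/B+\sigma).$$
Since $W\ge C\Lambda T$, Lemma 1(c) completes the proof of (3).

Put $\mu:=1/(1-e^{-1/M})=\Theta(B)$ and $\kappa:=S/M=\Theta(\Lambda^{-5})$. In terms of the unscaled lengths of $H_q$,
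$$\sum_{\theta\ge0}\omega(\theta)\varphi_q(\theta)=\mu\sum_\ell e^{-\kappa\ell}=\mu\sum_\ell\Big(1-\kappa\ell+\frac{\kappa^2\ell^2}2\Big)\pm O(\mu\kappa^3\Lambda^4).$$
The steps $\theta\ge T$ contribute at most $\Lambda\mu B^{-2}$. Now (1) and (3) yield
$$\frac{\partial^2OPT_q}{g\mu\kappa^2}=2^r+N\pm O\Big(\frac1\Lambda+\frac{\Lambda^{11}\log B}{B}\Big)=2^r+N\pm O\Big(\frac{\log\Lambda}\Lambda\Big).$$
This remains true if each $OPT_q$ is changed by at most 1, and the error is below $1/4$ for large $\Lambda$. Evaluating the left side within $1/8$ takes polynomial time, and rounding reveals $N$. This proves Theorem 4. □

The same construction shows that, for commensurable gains, the running time cannot be expected to be polynomial in the encoding length of the base.

**Theorem 5.** *If the rational number $\rho>1$ is part of the input, computing $OPT$ up to additive error 1 is #P-hard for acyclic networks with gains in $\{1,1/\rho\}$.*

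*Proof.* Take $B:=\Lambda^{12}$, $\rho:=1+1/B$, $M:=1/\ln\rho=\Theta(B)$ and $T:=2B\lceil\log_2B\rceil$. Use only the indices $i=0,1$, with $\gamma_0=g=1/\rho$, $\gamma_1=1$, $\tau_0=0$ and $\tau_1=1$.

Lemma 3(a) holds with $\eta=0$. For Lemma 3(b), the third sum in $\sigma$ gives $y(0)\ge(1-\sigma)/\rho$. The last paragraph of its proof then applies with $1,\delta_1,\rho$ in place of $B,\delta_2,\lambda_2$. Choose $W$ to be a multiple of $B+1$. The rest of the argument is unchanged, and all constants are absolute. □

## 4 Commensurable Gains

In this section $\gamma_e=\rho^{k_e}$ with $k_e\in\mathbb Z$. Section 4.1 describes the basic algorithm. Section 4.2 applies it to lossy networks, and Section 4.3 to exponents of either sign.

### 4.1 Minimum Cost Flows in the Gain-Expanded Network

Suppose that prices are powers of $\rho$ and fall over time. Instead of recording the price in each step, we can record for each $j$ the time at which the price drops below $\rho^j$. These times turn out to be the dual variables of an ordinary minimum cost flow problem. Splitting a variable into its thresholds is a familiar device for cut problems; see Hochbaum [12] and Ishikawa [14].

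Fix a *window* of integers $l_v\le h_v$ for every node, with $l_s=h_s$ and $l_t=h_t=0$. It will contain the exponent of the price of $v$.

**Definition 2.** *The gain-expanded network has a copy $v_j$ of each node $v$ for every $j\in\mathbb Z$. The copy is a sink if $j\le l_v$, a source if $j>h_v$, and free otherwise. For $e=(v,w)$, the arc $e_j$ leads from $v_j$ to $w_{j-k_e}$. It has capacity $u_e\rho^j$, transit time $\tau_e$ and unit gain. Arcs that leave a sink or enter a source are omitted.*

The arc $e_j$ is present exactly if $l_v<j\le h_w+k_e$. Apart from isolated nodes, the network is therefore finite. Consider the static problem
$$\max\ \ T\cdot(\text{flow into the sinks})-\sum_{e,j}\tau_ex_{e_j},\tag{4}$$
subject to the capacities and to flow conservation at the free copies. After merging all sources and sinks into one node, this is a minimum cost circulation problem, as in [7].

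A *labeling* consists of integers $a_{v,j}\in[0,T]$ that equal $0$ at sources and $T$ at sinks. The dual of (4) asks for a labeling that minimizes
$$\Phi(a):=\sum_{e=(v,w)}\ \sum_{j\in\mathbb Z}u_e\rho^j\,\big(a_{w,j-k_e}-a_{v,j}-\tau_e\big)^+ .$$
Here we use that optimal potentials can be chosen integral, that truncating them to $[0,T]$ increases no term, and that omitted arcs contribute zero. The next proof is the lattice argument of Topkis [19].

**Lemma 4.** *If $a$ is an optimal labeling, then so is the labeling with values $\max_{i\ge j}a_{v,i}$.*

*Proof.* Let $\Phi^*$ be the optimum, and let $b_{v,j}:=a_{v,j+1}$ be the *shift* of $a$. Shifting divides $\Phi$ by $\rho$, so $\Phi(b)=\Phi^*/\rho$. The pointwise maximum $a\vee b$ is a labeling. The pointwise minimum $a\wedge b$ is the shift of a labeling, so $\Phi(a\wedge b)\ge\Phi^*/\rho$.

Each term of $\Phi$ is a convex function of a difference of two variables. Hence
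$$\Phi(a\vee b)+\Phi(a\wedge b)\le\Phi(a)+\Phi(b),$$
and $a\vee b$ is optimal. Finitely many repetitions prove the lemma. □

Let $x$ be optimal for (4), and let $a$ be an optimal labeling that is nonincreasing in $j$. Put $\xi_{e,j}:=x_{e_j}/\rho^j\in[0,u_e]$, with $\xi_{e,j}=0$ for omitted arcs. Complementary slackness gives, for all $e=(v,w)$ and all $j\in\mathbb Z$,
$$\xi_{e,j}=u_e\ \text{ if }\ a_{w,j-k_e}-a_{v,j}>\tau_e,\qquad \xi_{e,j}=0\ \text{ if }\ a_{w,j-k_e}-a_{v,j}<\tau_e.\tag{5}$$
Define
$$N_{v,j}:=\sum_{e\in\delta^-(v)}\gamma_e\xi_{e,j+k_e}-\sum_{e\in\delta^+(v)}\xi_{e,j}.$$
Then $\rho^jN_{v,j}$ is the net inflow of $x$ at $v_j$. So $N_{v,j}$ is zero at free copies, nonnegative at sinks and nonpositive at sources.

To obtain a solution over time, we decompose the difference between $x$ and its own shift. The resulting paths may use arcs backward, like the chain decompositions of Hoppe and Tardos [13].

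**Algorithm 1.** *The input is a network with commensurable gains and a window for every node.*

1. *Compute an optimal solution $x$ of (4) and an optimal labeling $a$. Make $a$ nonincreasing in $j$ by Lemma 4, and let $b$ be its shift.*
2. *For all arcs $e_j$, including the omitted ones, set $z_{e_j}:=\rho^j(\xi_{e,j}-\xi_{e,j+1})$. Reverse the arcs with $z_{e_j}<0$, negating their flow values and transit times.*
3. *Decompose the resulting nonnegative flow into simple cycles and simple paths that lead from nodes with net outflow to nodes with net inflow.*
4. *On each path or cycle, give the first node $v_j$ the date $b_{v,j}$. Give each further node the date of its predecessor plus the transit time of the arc between them.*
5. *Whenever a path or cycle with flow value $y$ uses $e_j$, where $e=(v,w)$, create a jump on $e$ at its date at $v_j$. The jump is $y\rho^{-j}$ if $e_j$ is used forward and $-y\rho^{-j}$ otherwise. Return the function $f$ given by these jumps.*

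**Lemma 5.** *Every cycle in Step 3 has transit time zero, and every date at $v_j$ lies in $[a_{v,j+1},a_{v,j}]$.*

*Proof.* If $z_{e_j}>0$, then $\xi_{e,j}>0$ and $\xi_{e,j+1}<u_e$. By (5),
$$b_{w,j-k_e}-b_{v,j}\ \le\ \tau_e\ \le\ a_{w,j-k_e}-a_{v,j}.$$
If $z_{e_j}<0$, both inequalities are reversed. So on every arc of the decomposition, the signed transit time lies between the increase of $b$ and the increase of $a$. Summing around a cycle proves the first claim. The second follows by induction along a path or cycle, since $b\le a$ at its first node. □

For $0\le\theta<T$ define
$$p_v(\theta):=\max\{j:\theta<a_{v,j}\}\in[l_v,h_v],\qquad\pi_v(\theta):=\rho^{p_v(\theta)}.$$
These are nonincreasing prices, and $\pi_s=\rho^{l_s}$.

**Theorem 6.** *The output $f$ of Algorithm 1 is a pseudoflow with*
$$\sum_{v,\theta}\pi_v(\theta)\operatorname{ex}_f(v,\theta)=D(\pi).\tag{6}$$
*Moreover, $\operatorname{ex}_f(v,\theta)$ lies between $N_{v,p}$ and $N_{v,p+1}$, where $p=p_v(\theta)$.*

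*Proof.* Fix $e=(v,w)$. The jumps created by $e_j$ have a common sign and sum to $\xi_{e,j}-\xi_{e,j+1}$. By Lemma 5, each occurs at a time $\vartheta$ with
$$a_{v,j+1}\le\vartheta\le a_{v,j},\qquad a_{w,j-k_e+1}\le\vartheta+\tau_e\le a_{w,j-k_e}.\tag{7}$$
So all jumps on $e$ occur in $[0,T-\tau_e]$, and their sum telescopes to zero. Hence $f_{e,\theta}=0$ unless $0\le\theta<T-\tau_e$.

For $\theta$ in this range, let $p:=p_v(\theta)$ and $p':=p_w(\theta+\tau_e)+k_e$. Then $c^\pi_{e,\theta}=\rho^{p'}-\rho^p$. By (7), the jumps of $e_j$ occur no later than $\theta$ if $j>\min\{p,p'\}$. They occur after $\theta$ if $j<\max\{p,p'\}$. There are three cases.

- If $p'=p$, then $f_{e,\theta}$ lies between $\xi_{e,p+1}$ and $\xi_{e,p}$, and thus in $[0,u_e]$.
- If $p'>p$, then $f_{e,\theta}=\xi_{e,p+1}$. We have $a_{v,p+1}\le\theta$ and $a_{w,p+1-k_e}>\theta+\tau_e$, so (5) gives $f_{e,\theta}=u_e$.
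- If $p'<p$, then $f_{e,\theta}=\xi_{e,p}$. We have $a_{v,p}>\theta$ and $a_{w,p-k_e}\le\theta+\tau_e$, so (5) gives $f_{e,\theta}=0$.

Thus $f$ is a pseudoflow, and Lemma 1(a) holds with equality.

Now consider a path or cycle with flow value $y$ that visits $v_j$. Each of its arcs at $v_j$ changes the excess of $v$ from its date at $v_j$ onward. The change is $y\rho^{-j}$ for the arc on which it arrives and $-y\rho^{-j}$ for the arc on which it leaves. For an arc $e$ entering $v$ in $G$, this uses $\gamma_e\rho^{-(j+k_e)}=\rho^{-j}$.

These changes cancel except at the ends of paths. The remaining changes at $v_j$ have a common sign and sum to $N_{v,j}-N_{v,j+1}$. By Lemma 5, all of them have occurred by step $\theta$ if $j>p_v(\theta)$, and none has if $j<p_v(\theta)$. Summing over $j$ proves the last claim. □

### 4.2 Lossy Networks

For lossy networks, suitable windows make all excesses at inner nodes vanish. The next theorem counts arithmetic operations, so it applies to any real base when the exponents are given. Let $\gamma^*$ be the largest gain of an $s$-$t$-path. If there is no such path, then $OPT=0$.

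**Theorem 7.** *Let $\gamma_e=\rho^{k_e}$ with integers $k_e\le0$, let $\varepsilon\in(0,1)$, and let $K:=\lceil\log_\rho(mUT/\varepsilon)\rceil$. A flow without holdover, with horizon $T$ and value at least $OPT-\varepsilon\gamma^*$, can be computed by solving one minimum cost circulation problem and its dual, on $O(nK)$ nodes and at most $mK$ arcs, and performing $O(nmK^2)$ further arithmetic operations.*

*Proof.* By Theorem 1, we may delete all nodes that cannot be reached from $s$. Let $d_v$ be the distance from $s$ to $v$ for the arc lengths $-k_e$. Then $\gamma^*=\rho^{-d_t}$, and $d_w+k_e\le d_v$ for every $e=(v,w)$. Run Algorithm 1 with
$$l_v:=d_v-d_t-K\quad(v\ne t),\qquad h_v:=d_v-d_t\quad(v\ne s),\qquad h_s:=l_s,\qquad l_t:=0.$$
Every arc $e=(v,w)$ has $v\neq t$ and $w\neq s$, so it has at most $h_w+k_e-l_v\le K$ copies. Both $x$ and $z$ touch only copies $v_j$ with $d_v-d_t-K\le j\le d_v-d_t$. The decomposition therefore has $O(mK)$ members with $O(nK)$ arcs each. This gives the stated bounds.

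Let $v$ be an inner node. An arc $e=(v',v)$ satisfies $l_v+k_e\le l_{v'}$, so its copy entering $v_{l_v}$ starts at a sink and is omitted. An arc $e=(v,w)$ satisfies $h_v+1-k_e>h_w$, so its copy leaving $v_{h_v+1}$ ends at a source and is omitted. The sink $v_{l_v}$ and the source $v_{h_v+1}$ are thus isolated. Hence $N_{v,j}=0$ for $l_v\le j\le h_v+1$, and Theorem 6 shows that $f$ is a flow without holdover.

The excess at $s$ is never positive. So (6) and Lemma 1(b) give
$$|f|\ \ge\ D(\pi)\ \ge\ OPT-\gamma^*\rho^{-K}mUT\ \ge\ OPT-\varepsilon\gamma^*.\qquad\square$$

Since $\gamma^*\le1$, the additive error is at most $\varepsilon$. If $OPT>0$, one unit can be sent in time along a fastest $s$-$t$-path $P$, so $OPT$ is at least its gain $\gamma_P$. Replacing $\varepsilon$ by $\varepsilon\gamma_P/\gamma^*$ then gives relative error $\varepsilon$. For proportional losses we have $\gamma_P=\gamma^*$, so Theorem 7 yields the guarantees of both [11, Theorem 7] and [11, Theorem 8].

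### 4.3 Networks with Gains and Losses

If some gains exceed 1, Algorithm 1 may leave flow behind at inner nodes. The next lemma removes it, at the price of using holdover. Its monotone search resembles the clearing procedure of Eisenberg and Noe [4].

**Lemma 6.** *Given a preflow $f$ as a list of rational jumps, a flow of the same value can be computed in polynomial time.*

*Proof.* Let $Y_w$ be the total amount arriving at an inner node $w$. For $y_w\in[0,Y_w]$, keep only the first $y_w$ units that arrive at $w$. That is, keep the flow on the incoming arcs that arrives before a critical step, scale the flow arriving in that step by a common factor, and delete the rest. Arcs into $t$ are left unchanged. Let $O_v(y)$ be the total amount that still leaves the inner node $v$.

The function $O_v$ is a sum of continuous, nondecreasing, piecewise linear functions of single variables $y_w$. Between consecutive jumps, the arcs entering $w$ contribute in fixed proportions. Hence $y_w$ has only polynomially many breakpoints: $0$, $Y_w$, and the amounts that have arrived when a jump reaches $w$. Since $f$ is a preflow, $O(Y)\le Y$.

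For every $w$ we maintain an interval between consecutive breakpoints, such that the product of these intervals contains a point with $O(y)\le y$. Initially we take the topmost interval, or $\{0\}$ if $Y_w=0$. We minimize $\sum_w y_w$ over such points, which is a linear program. If some $y_w>0$ is at the lower end of its interval, we pass to the next lower interval for $w$ and repeat. This happens at most once per breakpoint.

At termination $O(y)=y$. This is clear in coordinates with $y_w=0$. In any other coordinate, a strict inequality would allow us to decrease $y_w$.

Now consider the truncated solution at an inner node $v$. The amount that has arrived by step $\theta$ is the minimum of $y_v$ and the corresponding amount under $f$. The amount that has left by then exceeds neither of these numbers, and the totals agree. So the truncated solution is a flow. It has at most two new jumps per arc. □

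**Theorem 8.** *Given a rational $\rho>1$, a network whose gains are integer powers of $\rho$, and $\varepsilon\in(0,1)$, one can compute a flow with horizon $T$ and value at least*
$$OPT-\varepsilon\min\{1,OPT\}$$
*in time polynomial in the input size, $\log(1/\varepsilon)$ and $1/(\rho-1)$. The flow may use holdover.*

*Proof.* We first arrange that flow can reach every node at time zero. Call a node an *origin* if it is $s$, or if its strongly connected component in the subgraph of arcs with $\tau_e=0$ contains a cycle of gain greater than 1. The Bellman–Ford algorithm finds these components. Let $o_v$ be the least transit time from an origin to $v$. By Theorem 1, we may delete the nodes with $o_v=\infty$, and $OPT=0$ unless $o_t<T$.

Replace $\tau_e$ by $\tau_e+o_v-o_w\ge0$ for $e=(v,w)$, and replace $T$ by $T-o_t$. Step $\theta$ at $v$ becomes step $\theta-o_v$. Along each route of Theorem 1, the new time starts at a nonnegative value, never decreases, and ends below the new horizon. So $OPT$ does not decrease.

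Conversely, take a preflow in the new instance, shift it back, and delete the flow that would arrive after the original horizon. The result is a preflow of the same value, to which Lemma 6 applies. The claimed bound is nondecreasing in $OPT$, so it suffices to find a preflow that meets it in the new instance. There, every node can be reached along arcs of transit time zero, either from $s$ or from a cycle with transit time zero and gain at least $\rho$.

Put
$$R:=\rho^{\sum_e|k_e|},\qquad Q:=\frac{R^2\rho}{\rho-1},\qquad X:=mUTR.$$
Every simple path has gain in $[1/R,R]$, and $X$ bounds the total amount that a pseudoflow delivers to all nodes.

We claim that all prices satisfy
$$\pi_w(\theta)\le Q\,(\pi_s+D(\pi))\qquad\text{for all }w,\theta.\tag{8}$$
Let $P$ be a simple path or cycle from $v$ to $w$ with transit time zero. Sum $c^\pi_{e,\theta}$ over $e\in P$, weighted by the gain of the part of $P$ before $e$. As $u_e\ge1$, this gives
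$$\gamma_P\pi_w(\theta)-\pi_v(\theta)\le RD(\pi).$$
On a cycle of gain at least $\rho$, we get $\pi_v(\theta)\le RD(\pi)/(\rho-1)$. For a path, we get $\pi_w(\theta)\le R\pi_v(\theta)+R^2D(\pi)$. Starting the path at $s$ or on such a cycle proves (8). For $w=t$ and $\pi_s=0$, inequality (8) and Lemma 1(c) imply $OPT\ge1/Q$.

Let $K$ be the least integer with $\rho^K>2QX/\varepsilon$. Run Algorithm 1 with $l_s=h_s=-K$ and with the window $[-K,K]$ at every inner node. By Theorem 6 and the signs of the $N_{v,j}$, an inner node can have positive excess only at price $\rho^{-K}$. It can have negative excess only at price $\rho^K$.

In particular, all positive terms in (6) have price at most 1, so $D(\pi)\le X$. By (8), every price is at most $2QX<\rho^K$. Hence no inner node has negative excess, and $f$ is a preflow. From (6) and Lemma 1(b),
$$|f|\ \ge\ D(\pi)-\rho^{-K}X\ \ge\ OPT-2\rho^{-K}X\ \ge\ OPT-\varepsilon/Q .$$
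This suffices because $1/Q\le\min\{1,OPT\}$.

It remains to bound the running time. Each $|k_e|$ is at most the encoding length of $\gamma_e$, and
$$K\le1+3\sum_e|k_e|+\log_\rho\frac{2mUT\rho}{(\rho-1)\varepsilon}.$$
Arc $e$ has at most $2K+|k_e|$ copies. So the gain-expanded network and the encoding lengths of its capacities are polynomial in the stated parameters, and so is the time for all steps. □

**Corollary 1.** *Let $\Gamma$ be a finite set of positive rationals with $1\in\Gamma$. If $\Gamma$ consists of integer powers of one number, networks with gains in $\Gamma$ admit a high-precision scheme. Otherwise, such a scheme would solve every problem in #P in polynomial time.*

*Proof.* By unique factorization, $\Gamma$ generates a free abelian group. If its rank is at most one, $\Gamma$ consists of powers of one rational $\rho>1$, and Theorem 8 applies. Otherwise $\Gamma$ contains two multiplicatively independent numbers, which cannot be powers of one number. A high-precision scheme with $\varepsilon=1/(2mUT\max\Gamma)$ would then determine $OPT$ within additive error 1 in polynomial time, and Theorem 4 applies. □

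## 5 Conclusion

Logarithmic dependence on $1/\varepsilon$ does not require losses that are proportional to transit times. For a fixed finite set of rational gain factors containing 1, it is achievable when the factors are commensurable and #P-hard otherwise.

Two questions remain open. Our hardness proof uses exponentially large capacities, and we do not know whether the dichotomy holds for unit capacities. Also, the flow of Theorem 8 may use holdover, and it would be interesting to avoid this in networks with flow-generating cycles while keeping the running time.
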